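# A GEOMETRIC-MEAN LAW FOR THE CONDITIONAL COVERAGE OF CONTRASTIVE PREDICTION REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lebesgue-contrastive prediction (LECP) builds a conformal region from an unnormalized density score and a covariate-dependent level. It recovers the conditional highest-density region when both learners are assumed consistent, and rates for the pair were left open. We determine these rates for a new level learner. Let $\zeta$ be the Hellinger error of the fitted density. Let $r$ be the entropy rate of scalar regression over a class containing the rescaled sections $x\mapsto p(y\mid x)$. For every class, the conditional coverage error is at most of order $\min\{\zeta,\sqrt{\zeta r}\}$, plus a parametric calibration term. This is optimal up to a constant in the worst case over classes. For a convex symmetric class, the error is at most $r$ up to logarithms however poor the score is, and this is nearly optimal for each such class. Neither bound restricts the covariate law, requires smoothness in the response, or involves its dimension. We also bound the volume error and the symmetric difference, with optimal exponents in the score error.

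## 1 INTRODUCTION

Consider covariates $X\in\mathcal X$ and a response $Y\in\mathcal Y\subseteq\mathbb R^d$ whose conditional law $P_x$ has density $p(\cdot\mid x)$ with respect to Lebesgue measure $\mu$. The least volume compatible with conditional coverage $1-\alpha$ is

$$V_\alpha(x)=\min\{\mu(C):P_x(C)\ge1-\alpha\}.\tag{1}$$

Let $c_\alpha(x)>0$ be the largest $c$ with $P_x\{p\ge c\}\ge1-\alpha$. The minimum is attained by any set $C^\star_\alpha(x)$ of probability $1-\alpha$ lying between $\{p>c_\alpha\}$ and $\{p\ge c_\alpha\}$. Such a set is a highest-density region (HDR).

LECP (Anonymous, 2027) estimates the score $\beta\log\{\lambda/p(y\mid x)\}$, for fixed $\beta,\lambda>0$, by logistic contrast against $\lambda\mu$. It fits a level by quantile regression and then applies split conformal calibration. Theorem 2 of that paper gives asymptotic conditional coverage and convergence to $C^\star_\alpha$. It assumes a consistent score, a consistent level and a regular oracle contour, and it gives no rate.

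A plug-in level inherits the error $\zeta$ of the fitted density, which is large when $d$ is large. One may hope for the faster rate $r$ of scalar regression, because $x\mapsto P_x(B)$ is a regression function for each fixed set $B$. The obstacle is that the relevant set changes with $x$. A mean-square guarantee for each $B$ says nothing about the one covariate value at which $B$ is used. Ohn (2026) avoids this obstacle for Hölder densities, where local polynomials are accurate at every point. That route is unavailable for general classes, including functions with jumps and high-dimensional networks.

Our contributions are as follows. (1) For arbitrary classes, we improve the plug-in rate to the geometric mean $\sqrt{\zeta r}$ and prove a matching lower bound. Thus the regression rate is unattainable in general, and the two learners are necessarily coupled. (2) For every convex symmetric class, we remove the coupling and determine the minimax rate within a factor $\log^2n$. (3) We give finite-sample bounds on volume and symmetric difference. As a consequence, asymptotic conditional coverage needs none of the three assumptions above, and HDR recovery needs the score to be consistent only in how it orders responses.

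## 2 RELATED WORK

**Conditional coverage of conformal regions.** Lei & Wasserman (2014) obtain rates under smoothness, and Izbicki et al. (2022) prove consistency of conformal HDRs. Plassier et al. (2025) bound conditional miscoverage by the total variation error of a fitted law, which corresponds to the rate $\zeta$. Conrad et al. (2026) analyze localized calibration when the conditional law of the score is Hölder in $x$. Calibrating an estimated conditional distribution function goes back to Chernozhukov et al. (2021).

**Minimax theory for highest-density prediction.** The closest work is Ohn (2026), from which we take the idea of estimating the coverage of the score's level sets on a second sample. For jointly Hölder densities on a compact response box, with a design density bounded below, Ohn attains the regression rate uniformly in $x$, even with an inconsistent score. Our bounds are integrated over $x$, but they cover all classes and all designs. Theorem 3(i) shows that this decoupling fails for general classes. Ohn also obtains the case $\gamma=1$ of our volume exponent, under a two-sided margin condition. Our volume comparison adapts arguments of Audibert & Tsybakov (2007) and Rigollet & Vert (2009).

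**Aggregation and convex geometry.** We use minimum-distance selection (Yatracos, 1985), the leave-one-out symmetry of Haussler et al. (1994), and Maurey's sampling argument in multiscale form (Carl et al., 1999). The geometric mean is related to the $n^{-1/4}$ rate of convex aggregation (Juditsky & Nemirovski, 2000). Lemma 4 is a single-scale relative of the estimate of Milman & Pisier (1987). Its first step is a version, with a logarithmic loss, of the geometric lemma of Milman & Szarek (2000).

## 3 LEVEL LEARNING WITH REFERENCE CORRECTIONS

The method starts from a real-valued score $\widehat s$ and a pilot function $q(y\mid x)\ge0$, which need not be normalized and may be zero. It uses a level sample $(X_i,Y_i)_{i\le n}$, with $n\ge3$, and a calibration sample of size $n_{\rm cal}$. Its other inputs are:

- an envelope $w\ge0$ with $\Lambda=\int w\,d\mu\in[1,\infty)$;
- a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$;
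- a sequence $\mathcal V_1,\mathcal V_2,\dots$ of finite-dimensional spaces of functions on $\mathcal X$.

For a design $x_1,\dots,x_n$, let $K=\{(f(x_i))_{i\le n}:f\in\mathcal F\}$. Let $H(u)$ be the maximum over designs of the log-cardinality of a smallest Euclidean $u\sqrt n$-net contained in $K$. Fix

$$r\in[n^{-1/2},1]\quad\text{with}\quad H(r)\le nr^2.\tag{2}$$

The smallest admissible $r$ is the usual entropy rate for regression over $\mathcal F$.

### 3.1 Ordering the Responses

Write $y'\preceq_xy$ if $(\widehat s(x,y'),y'_1)\le(\widehat s(x,y),y_1)$ lexicographically. Let $\mathcal L_x$ be the nested family of lower sets of $\preceq_x$. These are the sublevel sets of the score, with ties broken by the first coordinate. For a signed measure $M$, put $\|M\|_x=\sup_{B\in\mathcal L_x}|M(B)|$. The supremum is attained because $\mathcal L_x$ is closed under monotone limits. For a vector $M=(M_i)_{i\le n}$ of signed measures, put

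$$\|M\|_I^2=\sum_{i\in I}\|M_i\|_{x_i}^2,\qquad \|M\|=\|M\|_{\{1,\dots,n\}}.$$

### 3.2 Candidate Corrections

Draw, once and independently, a uniform index $i_0\le n$, uniform roles $\xi_i\in\{0,1,2\}$, and reference points $Y^-_{jl}$ with density $w/\Lambda$. Reset $\xi_{i_0}=0$. For a query $x$, use the design $x_{i_0}=x$ and $x_i=X_i$ for $i\ne i_0$. Define

$$Z_i=3\cdot\mathbf 1\{\xi_i=1\}\delta_{Y_i},\qquad Z_i'=2\cdot\mathbf 1\{\xi_i=2\}\delta_{Y_i},\qquad I=\{i:\xi_i\ne1\}.$$

Where $w(y)>0$, let $\mathbf g_y\in\mathbb R^n$ have entries $\min\{1,q(y\mid x_i)/w(y)\}$.

A *list* is specified by an $n\times n$ matrix $A$, an offset $\mathbf o_y\in\mathbb R^n$, finite label sets $N_j$, maps $v_j:N_j\times\mathcal Y\to\mathbb R^n$ and integers $m_j\ge1$. Its candidates are the vectors of signed measures

$$AZ+\mathbf o\,w\mu+\sum_j\frac{\Lambda}{m_j}\sum_{l=1}^{m_j}v_j(t_{jl},Y^-_{jl})\,\delta_{Y^-_{jl}},\qquad t_{jl}\in N_j.\tag{3}$$

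We use four kinds of list.

- **Pilot.** Take $A=0$, $\mathbf o=\mathbf g$ and no labels.
- **Chain $J$,** for each $J\ge0$ with $2^Jr\le1$. Take $A=0$ and $\mathbf o=\mathbf g$. For $0\le j\le J$, let $u_j=2^jr$, let $N_j$ be a smallest $u_j\sqrt n$-net in $K$, and let $\pi_j$ map to a nearest point of $N_j$. Set $v_j(t,y)=t-\pi_{j+1}(t)$ for $j<J$, and $v_J(t,y)=t-\mathbf g_y$. Set $m_j=\lceil u_j\sqrt{n/(1+H(u_j))}\rceil$.
- **Convex,** when $\mathcal F$ is convex and symmetric. Take $\mathbf o=0$ and the objects supplied by Lemma 4 with $k=nr^2$.
- **Projection $j$,** for $j\le n$. Let $A$ be the orthogonal projection onto the trace of $\mathcal V_j$ on the design. Take $\mathbf o=0$ and no labels.

In a chain list the pilot acts as a control variate. Correcting it at $m$ reference points leaves squared error about $\zeta^2/m$, and fitting a section at each point costs about $mr^2$. Balancing the two gives $\zeta r$.

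### 3.3 Selection and Conformal Calibration

Number the pilot and convex lists first. Then alternate between chain and projection lists, in increasing order of their indices. A candidate $M^h$ in list number $k$ receives

$$L_h=\log\{k(k+1)\}+\sum_jm_j\log|N_j|,\qquad b_h=\sqrt{2L_h},$$

so that $\sum_he^{-L_h}\le1$.

For each unordered pair $h,h'$, choose sets $B_i\in\mathcal L_{x_i}$ attaining $\|M_i^h-M_i^{h'}\|_{x_i}$. With $0/0=0$, define

$$\ell_{hh'}(M)=\sum_{i\in I}\frac{(M_i^h-M_i^{h'})(B_i)}{\|M^h-M^{h'}\|_I}\,M_i(B_i).$$

Let $\widehat h$ minimize

$$\operatorname{crit}(h)=b_h+\max_{h'}\big\{|\ell_{hh'}(M^h-Z')|-b_{h'}\big\}.\tag{4}$$

**Algorithm 1** Reference-corrected LECP

1. At a query $x$, form the candidates (3), select $\widehat h$ by (4), and set $\widehat P_x=M^{\widehat h}_{i_0}$.
2. Set $\widehat U(x,y)=1\wedge\sup\{\widehat P_x(B):B\in\mathcal L_x,\ B\subseteq\{y':y'\preceq_xy\}\}$.
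3. Let $\widehat\tau_\alpha$ be the $\lceil(n_{\rm cal}+1)(1-\alpha)\rceil$-th smallest value of $\widehat U$ on the calibration sample, or $1$ if this index exceeds $n_{\rm cal}$.
4. Return $\widehat C_\alpha(x)=\{y:\widehat U(x,y)\le\widehat\tau_\alpha\}$.

The region belongs to $\mathcal L_x$. Up to ties, it differs from the LECP region only in the choice of level.

## 4 THEORETICAL ANALYSIS

The symbol $\lesssim$ hides a universal constant unless stated otherwise. Following the usual convention, we take suprema and selections to be measurable.

**Assumption 1 (Data splitting).** *The level, calibration and test observations are i.i.d. and have a conditional density. The functions $\widehat s$ and $q$ are fitted on independent data, on which we condition.*

### 4.1 Score Error and Finite-Sample Validity

Put $D^\star=p/(p+\lambda)$ and $\nu_x=(p(\cdot\mid x)+\lambda)\mu$. The pilot error $\zeta$ and the ordering error $e$ are

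$$\zeta^2=1\wedge\mathbb E\int(\sqrt p-\sqrt q)^2(y\mid X)\,d\mu(y),\qquad e(x)=\inf_D\int(D-D^\star)^2\,d\nu_x.$$

The infimum is over functions $D:\mathcal Y\to[0,1]$ that are nonincreasing for $\preceq_x$. Taking $D=0$ shows that $e\le1$. Write $\mathcal E=\mathbb E\,e(X)$.

Let $\widehat D=(1+e^{\widehat s/\beta})^{-1}$, let $\operatorname{kl}$ be the Bernoulli relative entropy, and put $\mathfrak R=\mathbb E\int\operatorname{kl}(D^\star,\widehat D)\,d\nu_X$. When the Bayes risk is finite, $\beta\mathfrak R$ is the contrastive excess risk (Anonymous, 2027, Proposition 2).

**Proposition 1 (The contrastive risk controls both errors).** *We have $\mathcal E\le\mathfrak R/2$. If $p\le p_{\max}$ and $q=p_{\max}\wedge\lambda e^{-\widehat s/\beta}$, then $\zeta^2\le(1+p_{\max}/\lambda)\mathfrak R$.*

**Theorem 1 (Marginal coverage).** *Under Assumption 1, $\mathbb P\{Y\in\widehat C_\alpha(X)\}\ge1-\alpha$.*

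This is the standard split conformal guarantee (Vovk et al., 2005). It applies because the function $\widehat U$ is fixed before calibration.

### 4.2 Conditional Coverage and Minimum-Volume Rates

**Assumption 2 (Sections).** *For every $y$, $p(y\mid\cdot)=w(y)f_y(\cdot)$ for some $f_y\in\mathcal F$.*

The dependence of $f_y$ on $y$ is arbitrary. For volume rates we also use the band measure

$$\omega_x(u)=\nu_x\{|D^\star-\vartheta_\alpha(x)|\le u\},\qquad\text{where }\vartheta_\alpha=c_\alpha/(c_\alpha+\lambda).$$

**Assumption 3 (Margin).** *There are $a,L>0$ and $\gamma\ge0$ such that, for almost every $x$, $\vartheta_{\alpha/2}(x)\ge a$ and $\omega_x(u)\le Lu^\gamma$ for $0<u\le a/2$.*

For $\gamma=0$ the second condition follows from the first with $L=2/a$, because $\int D^\star d\nu_x=1$. Flat densities are therefore allowed.

We measure conditional coverage at all levels simultaneously:

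$$\Delta(x)=\sup_{0<\alpha<1}\big|P_x(\widehat C_\alpha(x))-(1-\alpha)\big|,\qquad \varepsilon=\{\mathbb E\,\Delta(X)^2\}^{1/2}.$$

Here $\Delta(x)$ is the error of the realized regions, given all data and auxiliary draws.

**Theorem 2 (Finite-sample conditional coverage and minimum-volume optimality).** *Suppose Assumptions 1 and 2 hold.*

*(i) **Conditional coverage.** We have $\varepsilon\lesssim\Lambda\psi+n_{\rm cal}^{-1/2}$ for each of the following choices of $\psi$.*

*(a) For every class $\mathcal F$,*

$$\psi^2=\min\Big\{\zeta^2,\ r^2+\frac1{\sqrt n}\int_r^{\zeta\vee r}\sqrt{1+H(u)}\,du\Big\}\le\min\{\zeta^2,\sqrt2\,\zeta r\}.\tag{5}$$

*(b) If $\mathcal F$ is convex and symmetric, $\psi=r\log^{3/2}n$.*

*(c) If $j\le n$ and every $f\in\mathcal F$ is within $\eta$ of $\mathcal V_j$ in supremum norm, $\psi^2=\eta^2+\{\dim\mathcal V_j+\log(2j)\}/n$.*

*(ii) **Minimum-volume optimality.** If Assumption 3 also holds, then, with constants depending only on $\alpha,\lambda,a,L,\gamma$,*

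$$\mathbb E\big[1\wedge|\mu(\widehat C_\alpha(X))-V_\alpha(X)|\big]\lesssim\varepsilon+\mathcal E^{\frac{1+\gamma}{2+\gamma}},\tag{6}$$

$$\mathbb E\big[1\wedge\mu(\widehat C_\alpha(X)\triangle C^\star_\alpha(X))\big]\lesssim\varepsilon+\mathcal E^{\frac{\gamma}{2+\gamma}}.\tag{7}$$

The same algorithm remains consistent when Assumptions 2 and 3 fail.

**Corollary 1 (Consistency).** *Suppose Assumption 1 holds and $n,n_{\rm cal}\to\infty$, with any sequence of scores. Suppose $(\mathcal V_j)$ includes the spaces of step functions for a refining sequence of finite partitions that generates the σ-field of $\mathcal X$.*

*(i) We have $\varepsilon\to0$.*

*(ii) If $\mathcal E\to0$, then $\mu(\widehat C_\alpha(X))\to V_\alpha(X)$ in probability. If also $\mu\{p(\cdot\mid X)=c_\alpha(X)\}=0$ almost surely, then $\mu(\widehat C_\alpha(X)\triangle C^\star_\alpha(X))\to0$ in probability.*

*(iii) Suppose that, almost surely, all contours of $p(\cdot\mid X)$ at positive levels are null. Then the last convergence holds for every $\alpha$ if and only if $\mathcal E\to0$.*

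Conditions (19) and (20) of Anonymous (2027) imply $\mathcal E\to0$ in probability, by the choice $D=\widehat D$. Thus Algorithm 1 has the coverage and recovery properties of their Theorem 2 without level consistency or quantile identifiability. Coverage also needs no score consistency.

### 4.3 Lower Bounds

Fix $\alpha\in(0,1)$ and $V_0\ge1$. A *procedure* is any randomized map from $2n$ observations to a region $\widehat C$. It may use the score, the pilot, $w$, $\mathcal F$ and $P_X$. Write $\Delta_{\widehat C}(x)=|P_x(\widehat C(x))-(1-\alpha)|$.

Very large sets can have accurate coverage without using any data (Ohn, 2026), so a lower bound must charge for them. Call a finite family of laws *$\epsilon$-hard* if $V_\alpha\le1$ under each law and every procedure satisfies

$$\max_P\big\{\mathbb E\,\Delta_{\widehat C}(X)+\epsilon\,\mathbb P(\mu(\widehat C(X))>V_0)\big\}\ge c\,\epsilon,\tag{8}$$

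where $c>0$ depends only on $\alpha$.

Let $\operatorname{fat}_u(\mathcal F)$ be the fat-shattering dimension. It is the largest $m$ for which there are points $x_i$ and numbers $a_i$, $i\le m$, such that each $\sigma\in\{\pm1\}^m$ has an $f\in\mathcal F$ with $\sigma_i(f(x_i)-a_i)\ge u$ for all $i$. Put

$$\underline r=\sup\{u\in(0,1]:\operatorname{fat}_u(\mathcal F)\ge nu^2\}.$$

**Theorem 3 (Optimality).**

*(i) **The geometric mean.** Let $\zeta_0,r\in(0,1]$ with $nr^2\ge10\log n$. There is a $\min\{\zeta_0,\sqrt{\zeta_0r}\}$-hard family satisfying Assumption 2 with $\Lambda=2$ and $\log|\mathcal F|\le nr^2$. A single score and pilot satisfy $\mathfrak R\le\zeta_0^2$ and $\zeta\le\zeta_0$ throughout the family.*

*(ii) **Every convex class.** Let $\mathcal F$ be convex and symmetric and contain the constant $1$. There is an $\underline r$-hard family satisfying Assumption 2 with $\Lambda=2$. Moreover, (2) holds for some $r\lesssim\underline r\sqrt{\log n}$.*

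*(iii) **The volume exponents.** Let $\gamma\ge0$ and $\mathcal E_0\in(0,1]$. There are a score and a finite family of laws, with $Y$ independent of $X$, satisfying Assumption 3 and $\mathcal E\le\mathcal E_0$, on which every procedure has*

$$\max_P\mathbb E\big[\Delta_{\widehat C}+1\wedge|\mu(\widehat C)-V_\alpha|\big]\gtrsim\mathcal E_0^{\frac{1+\gamma}{2+\gamma}},\qquad \max_P\mathbb E\big[1\wedge\mu(\widehat C\triangle C^\star_\alpha)\big]\gtrsim\mathcal E_0^{\frac{\gamma}{2+\gamma}}.$$

*The constants in (iii), including $a$ and $L$, depend only on $\alpha,\lambda,\gamma$.*

For the families and score used in (i) and (ii), a lower set of volume above $V_0$ has coverage error at least $\alpha/4$. The second term of (8) can therefore be dropped for Algorithm 1 and for every other level learner.

With $n_{\rm cal}=n$ and $\zeta_0\ge n^{-1/2}$, part (i) matches (5) up to a constant. Part (ii) and Theorem 2(i)(b) place the minimax rate for each such convex class between $\underline r$ and $\underline r\log^2n$.

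## 5 EXAMPLES

In this section $n_{\rm cal}=n$ and $\Lambda$ is fixed.

**Networks with a rich response encoder.** If $\mathcal F$ has pseudo-dimension $D$, then $H(u)\lesssim D\log(2/u)$ (Haussler, 1995), and

$$\varepsilon\lesssim(\zeta^2D\log n/n)^{1/4}+n^{-1/2}.$$

This covers $p(y\mid x)=w(y)F(x,\phi(y))$ with $F$ a ReLU network and $\phi$ an arbitrary encoder. The values of $\phi$ act as biases, so the complexity of $\phi$ does not enter $D$.

**Polynomial entropy.** Suppose $H(u)\lesssim u^{-\rho}$ and $\zeta\ge r\asymp n^{-1/(2+\rho)}$. With constants depending on $\rho$, bound (5) gives $\zeta^{(2-\rho)/4}n^{-1/4}$ for $\rho<2$. For $\rho>2$ it gives $r$, without convexity or logarithms.

**Jumps.** For the unit ball of bounded variation on $\mathbb R$, $\operatorname{fat}_u\asymp1/u$. The minimax rate is therefore $n^{-1/3}$ up to logarithms. This model contains the Comb benchmark of Anonymous (2027), whose density is discontinuous in $x$.

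**High-dimensional covariates.** On the Euclidean unit ball, let $\mathcal F$ be the symmetric convex hull of the units $(a^\top x+b)_+$ with $|a|+|b|\le1$. Rademacher contraction gives $\operatorname{fat}_u\lesssim u^{-2}$. Hence $\varepsilon\lesssim n^{-1/4}\log^2n$ for any score, in all covariate and response dimensions.

**Hölder sections.** For sections of smoothness $s$ on $[0,1]^{d_X}$, piecewise polynomials in part (c) give the rate $n^{-s/(2s+d_X)}$. This equals the integrated lower bound of Ohn (2026, Theorem 4.2), and it needs no design density or smoothness in $y$.

## 6 CONCLUSIONS

The optimal conditional coverage error of a contrastive region is, in the worst case over classes, the smaller of the score error and its geometric mean with a scalar regression rate. For convex symmetric classes, the regression rate is attainable with any score, up to logarithms. Volume and shape carry an additional term that depends on the score only through its ordering of responses.

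**Limitations and future work.** The rates are proved for Algorithm 1, not for the pinball network of the original method. The selection step can take exponential time, and we report no experiments. A factor $\log^2n$ remains in the convex case. The score error enters as a parameter; Dai et al. (2025) bound the error of contrastive networks for densities bounded above and below.

## A THEORETICAL PROOFS

### A.1 Notation and a preliminary inequality

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Put $\mathbf P=(P_{x_i})_{i\le n}$ and $\kappa(x)=\|\widehat P_x-P_x\|_x$. Under Assumption 2, $\mathbf P=\mathbf f\,w\mu$, where $\mathbf f_y=(f_y(x_i))_i\in K$. Let $Y^-$ denote an independent reference point.

The *symmetric experiment* runs the construction on the design $X_1,\dots,X_n$, with no query inserted and no role reset.

**Lemma 1 (Maximal inequality).** *Fix a design. For independent random pairs $(a_l,y_l)\in\mathbb R^n\times\mathcal Y$,*

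$$\mathbb E\Big\|\sum_l\big(a_l\delta_{y_l}-\mathbb E[a_l\delta_{y_l}]\big)\Big\|^2\le16\sum_l\mathbb E|a_l|^2.$$

*Proof.* Consider coordinate $i$. Symmetrization with independent signs costs a factor $4$. Given the pairs, the sum over a lower set is a partial sum after sorting by $\preceq_{x_i}$. Doob's inequality bounds the expected squared maximum by $4\sum_la_{li}^2$. Sum over $i$. □

### A.2 Proof of Proposition 1

The function $\widehat D$ is admissible in the definition of $e(x)$, so Pinsker's inequality gives the first claim.

For the second, put $D=q/(q+\lambda)$. Clipping at $p_{\max}\ge p$ moves $\widehat D$ toward $D^\star$, so $\operatorname{kl}(D^\star,\widehat D)\ge\operatorname{kl}(D^\star,D)$. Let $t=\sqrt{D^\star D}+\sqrt{(1-D^\star)(1-D)}$. Relative entropy dominates squared Hellinger distance, so

$$\operatorname{kl}(D^\star,D)\ge2(1-t)\ge1-t^2=\frac{\lambda(\sqrt p-\sqrt q)^2}{(p+\lambda)(q+\lambda)}.$$

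Integrate against $\nu_X$ and use $q\le p_{\max}$. □

### A.3 Estimation lemmas

**Lemma 2 (Selection).** *Under Assumption 1,*

$$n\,\mathbb E\kappa(X)^2\lesssim1+\mathbb E\min_h\big\{\|M^h-\mathbf P\|^2+L_h\big\},$$

*where the right side refers to the symmetric experiment.*

*Proof.* In the symmetric experiment, condition on the design, $I$, $Z$ and the reference points. The candidates and the functionals $\ell_{hh'}$ are then fixed. The $Z'_i$, $i\in I$, are independent with means $P_{x_i}$.

The coefficient vector of $\ell_{hh'}$ has norm at most one. Hence $|\ell_{hh'}(M)|\le\|M\|_I$, and Hoeffding's inequality gives $\mathbb P\{|\ell_{hh'}(Z'-\mathbf P)|>t\}\le2e^{-t^2/2}$. Define

$$\Xi=\max_{h,h'}\big(|\ell_{hh'}(Z'-\mathbf P)|-b_h-b_{h'}\big)_+.$$

A union bound and $\sum_he^{-L_h}\le1$ give $\mathbb P(\Xi>t)\le2e^{-t^2/2}$, so $\mathbb E\Xi^2\le4$.

For every $h$ we have $\operatorname{crit}(h)\le\|M^h-\mathbf P\|_I+2b_h+\Xi$. Moreover,

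$$\|M^{\widehat h}-M^h\|_I\le|\ell_{\widehat hh}(M^{\widehat h}-Z')|+|\ell_{\widehat hh}(M^h-Z')|\le\operatorname{crit}(\widehat h)+\operatorname{crit}(h)\le2\operatorname{crit}(h),$$

because the penalties cancel. Therefore

$$\|M^{\widehat h}-\mathbf P\|_I\le3\|M^h-\mathbf P\|+4b_h+2\Xi.\tag{9}$$

Running the algorithm at a fresh $X$ has the same law as the symmetric experiment conditioned on $\xi_{i_0}=0$. This event has probability $1/3$ and implies $i_0\in I$. Since $i_0$ is uniform and independent of the symmetric experiment,

$$\mathbb E\kappa(X)^2\le\frac3n\,\mathbb E\|M^{\widehat h}-\mathbf P\|_I^2.$$

Now apply (9). □

**Lemma 3 (Approximation).** *Suppose Assumptions 1 and 2 hold. Suppose that, for each design, list number $k$ admits labels $t_j(y)\in N_j$ such that*

$$(\mathrm{Id}-A)\mathbf f_y-\mathbf o_y=\sum_jv_j(t_j(y),y)+\mathbf z_y.$$

*Then*

$$n\,\mathbb E\kappa(X)^2\lesssim\Lambda^2\,\mathbb E\Big[\log(2k)+\|A\|_F^2+|\mathbf z_{Y^-}|^2+\sum_j\Big(\frac{|v_j(t_j(Y^-),Y^-)|^2}{m_j}+m_j\log|N_j|\Big)\Big].$$

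*Proof.* Condition on the design in the symmetric experiment, and take the candidate with $t_{jl}=t_j(Y^-_{jl})$. Its difference from $\mathbf P$ is the sum of three terms.

The first is $AZ-A\mathbf P$. By Lemma 1, its expected squared norm is at most $48\|A\|_F^2$.

The second is the reference sum in (3) minus its mean. By Lemma 1, its expected squared norm is at most $16\Lambda^2\sum_j\mathbb E|v_j(t_j(Y^-),Y^-)|^2/m_j$.

The third is $-\mathbf z\,w\mu$. By Minkowski's inequality, its norm is at most $\Lambda\,\mathbb E|\mathbf z_{Y^-}|$.

Apply Lemma 2 and use $\Lambda\ge1$. □

The next lemma uses two classical results (Pisier, 1989, Chapters 2 and 5). Let $G$ be a standard Gaussian vector in $\mathbb R^n$.

- *Pisier's K-convexity bound.* Let $\|\cdot\|_*$ be a norm on a subspace of $\mathbb R^n$. If $\|\theta(G)\|_*\le1$ and $B=\mathbb E[\theta(G)G^\top]$, then $(\mathbb E\|BG\|_*^2)^{1/2}\lesssim\log n$.
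- *Sudakov's inequality.* Let $V$ be finite with $\mathbb E\max_{v\in V}\langle v,G\rangle\le W$. For each $h\ge1$, $V$ contains a net of at most $e^h$ points and radius $\lesssim W/\sqrt h$.

**Lemma 4 (Decomposition of a convex class).** *Let $K\subseteq[-1,1]^n$ be convex and symmetric. Suppose it contains a $\sqrt k$-net of at most $e^k$ points, where $1\le k\le n$. There are a matrix $A$, finite sets $N_j$, maps $v_j:N_j\to\mathbb R^n$ and integers $m_j\ge1$ with two properties. Every $\theta\in K$ has labels $t_j\in N_j$ with $|(\mathrm{Id}-A)\theta-\sum_jv_j(t_j)|\le\sqrt k$, and*

$$\|A\|_F^2+\sum_j\Big(\frac{\max_t|v_j(t)|^2}{m_j}+m_j\log|N_j|\Big)\lesssim k\log^3n.$$

*Proof.* Let $T$ be the union of the net and its negative, so $|T|\le e^{2k}$.

*Step 1: the convex hull of the net.* For $t,t'\in T$, the midpoint lies in $K$. Hence $(t+t')/2=t''+z$ with $t''\in T$ and $|z|\le\sqrt k$. These remainders form a set $T'$ of at most $e^{4k}$ points.

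Pairing terms and inducting on $R$ shows that an average of $2^R$ points of $T$ lies in $T+R\operatorname{conv}T'$. By random sampling, each point of $\operatorname{conv}T$ is within $\sqrt{n/2^R}$ of such an average. With $R=\lceil2\log_2n\rceil$ we obtain

$$\operatorname{conv}T\subseteq T+S,\qquad S=R\operatorname{conv}T'+\{z:|z|\le n^{-1/2}\}.\tag{10}$$

The radius $s_0=\sup_{z\in S}|z|$ satisfies $s_0\lesssim\sqrt k\log n$.

*Step 2: duality.* We claim that some symmetric $A$ with $0\preceq A\preceq\mathrm{Id}$ satisfies

$$\|A\|_F^2+\mathbb E\max_{t\in T}\langle(\mathrm{Id}-A)t,G\rangle\lesssim k\log^2n.\tag{11}$$

The left side equals $\sup_B\{\|A\|_F^2+\operatorname{tr}((\mathrm{Id}-A)B)\}$. Here $B$ ranges over the convex set of matrices $\mathbb E[\theta(G)G^\top]$ with $\theta$ taking values in $\operatorname{conv}T$. The expression is convex in $A$ and affine in $B$, and $A$ ranges over a compact convex set. By the minimax theorem, it suffices to find a suitable $A$ for each $B$.

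Take a singular value decomposition $B=\sum_is_ia_ib_i^\top$. Projecting onto the span of the $a_i$ with $s_i>1$ gives a value at most $\Sigma=\sum_i(s_i\wedge1)$. It remains to show that $\Sigma\lesssim k\log^2n$.

*Step 3: bounding $\Sigma$.* The matrix $O=\sum_i(1\vee s_i)^{-1}b_ia_i^\top$ is a contraction, and

$$\mathbb E\langle OBG,G\rangle=\Sigma,\qquad\mathbb E|OBG|^2\le\Sigma.$$

Let $\tau$ be the norm of $BG$ in the space with unit ball $\operatorname{conv}T$. Pisier's bound gives $\|\tau\|_{L^2}\lesssim\log n$. With $0/0=0$, put

$$\eta_1=\max_{t\in T}\frac{|\langle Ot,G\rangle|}{|Ot|},\qquad\eta_2=\sup_{z\in S}|\langle Oz,G\rangle|.$$

The Gaussian maximal inequality gives $\|\eta_1\|_{L^2}\lesssim\sqrt k$ and $\|\eta_2\|_{L^2}\lesssim k\log n$.

By (10), $BG=\tau(t+z)$ with $t\in T$ and $z\in S$. Hence $\tau|Ot|\le|OBG|+\tau s_0$, and

$$\langle OBG,G\rangle\le(|OBG|+\tau s_0)\,\eta_1+\tau\eta_2.$$

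Taking expectations and using Cauchy–Schwarz gives $\Sigma\lesssim\sqrt{k\Sigma}+k\log^2n$. This proves (11).

*Step 4: chaining.* Let $W=k\log^2n$ and $V=(\mathrm{Id}-A)T$. By (11) and symmetry, $V$ has radius $\lesssim W$. Put $J=\lceil\log_2(2k)\rceil$, $N_0=\{0\}$ and $N_J=V$. For $0<j<J$, Sudakov's inequality gives a net $N_j\subseteq V$ of at most $e^{2^j}$ points and radius $\lesssim W2^{-j/2}$.

For $1\le j\le J$ and $t\in N_j$, let $v_j(t)$ be $t$ minus its nearest point in $N_{j-1}$. Then $|v_j(t)|\lesssim W2^{-j/2}$, and every point of $V$ is a telescoping sum $\sum_jv_j(t_j)$. With $m_j=\lceil W2^{-j}\rceil$, each of the $J\lesssim\log n$ summands in the statement is $\lesssim W$. Finally, $\mathrm{Id}-A$ is a contraction, so $(\mathrm{Id}-A)\theta$ is within $\sqrt k$ of $V$. □

**Lemma 5 (Calibration).** *Under Assumption 1, $\varepsilon\le2\{\mathbb E\kappa(X)^2\}^{1/2}+2n_{\rm cal}^{-1/2}$.*

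*Proof.* Let $U(x,y)=P_x\{y':y'\preceq_xy\}$. Given any atom of the score, the first coordinate of $Y$ has a continuous law. Hence $U(x,Y)$ is uniform under $P_x$. By construction $|\widehat U-U|\le\kappa(x)$, so

$$|P_x\{\widehat U\le t\}-t|\le\kappa(x)\qquad(0\le t\le1).\tag{12}$$

The same holds with strict inequality inside the probability.

Let $F$ be the distribution function of $\widehat U(X,Y)$ given the function $\widehat U$. Let $\widehat F$ be its empirical version on the calibration sample, and put $\bar\kappa=\int\kappa\,dP_X$. For every $\alpha$,

$$\widehat F(\widehat\tau_\alpha)\ge1-\alpha,\qquad\widehat F(\widehat\tau_\alpha-)\le1-\alpha+1/n_{\rm cal}.$$

Integrating (12) over $x$ therefore gives $|\widehat\tau_\alpha-(1-\alpha)|\le\bar\kappa+\|\widehat F-F\|_\infty+1/n_{\rm cal}$. A second use of (12) yields

$$\Delta(x)\le\kappa(x)+\bar\kappa+\|\widehat F-F\|_\infty+1/n_{\rm cal}.$$

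The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|\widehat F-F\|_\infty^2\le1/n_{\rm cal}$. Take $L^2$ norms. □

**Lemma 6 (Volume comparison).** *Fix $x$ and write $\vartheta_0=\vartheta_{\alpha/2}(x)$. Let $C\in\mathcal L_x$ have probability $1-\alpha+\delta$. Suppose $|\delta|\le\alpha/4$ and $e=e(x)<\alpha\vartheta_0^2/16$. Then, for $0<u\le\vartheta_0/2$,*

$$\lambda\,\mu(C\triangle C^\star_\alpha)\lesssim\vartheta_0^{-2}\{|\delta|+\omega_x(u)+e/u^2\},$$

$$\lambda\,|\mu(C)-V_\alpha|\lesssim\vartheta_0^{-2}\{|\delta|+\sqrt{e\,\omega_x(u)}+e/u\}.$$

*Proof.* Drop $x$, and write $\vartheta=\vartheta_\alpha\ge\vartheta_0$ and $C^\star=C^\star_\alpha$. Note that $dP=D^\star d\nu$ and $\omega(u)\le2/\vartheta_0$. It suffices to argue with $e$ equal to the error of a nearly optimal $D$ and then pass to the limit. By monotonicity, there is a $b$ with $D\ge b$ on $C$ and $D\le b$ off $C$.

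The set $\{D^\star\ge\vartheta_0\}\setminus C$ has probability at least $\alpha/4$, hence $\nu$-measure at least $\alpha/4$. If $b\le\vartheta_0/2$, this set would contribute at least $\alpha\vartheta_0^2/16$ to $e$. So $b>\vartheta_0/2$.

Every point of $C\cup C^\star$ therefore has $D^\star\ge\vartheta_0/4$ or $|D-D^\star|\ge\vartheta_0/4$. It follows that

$$\nu(S)\le4P(S)/\vartheta_0+16e/\vartheta_0^2\qquad\text{for }S\subseteq C\cup C^\star.\tag{13}$$

If $b\ge\vartheta$, then $|D-D^\star|\ge|D^\star-\vartheta|$ on $C\setminus C^\star$. If $b<\vartheta$, the same holds on $C^\star\setminus C$. In either case, one of the two differences has $\nu$-measure, and hence probability, at most $\omega(u)+e/u^2$. The probability of the other is larger by at most $|\delta|$. By (13),

$$\nu(C\triangle C^\star)\lesssim\vartheta_0^{-2}\{|\delta|+\omega(u)+e/u^2\}.\tag{14}$$

This proves the first bound, since $\lambda\mu\le\nu$.

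Let $v=\nu(C)-\nu(C^\star)$. Then

$$bv-\delta=\int_{C\setminus C^\star}(b-D^\star)\,d\nu+\int_{C^\star\setminus C}(D^\star-b)\,d\nu\le\int_{C\triangle C^\star}|D-D^\star|\,d\nu\le\sqrt{e\,\nu(C\triangle C^\star)}.$$

The same identity with $\vartheta$ in place of $b$ gives $\vartheta v-\delta\ge0$. Hence

$$|v|\le2\vartheta_0^{-1}\big\{|\delta|+\sqrt{e\,\nu(C\triangle C^\star)}\big\}.$$

Insert (14), and use $\sqrt{e|\delta|}\le e+|\delta|$ and $\lambda\{\mu(C)-V_\alpha\}=v-\delta$. □

### A.4 Proof of Theorem 2

*Part (i).* By Lemma 5, it suffices to show that $\mathbb E\kappa(X)^2\lesssim\Lambda^2\psi^2$. We first note one point about very small $\zeta$.

The oracle inequality of Lemma 2 carries an additive $1/n$. In (b), in (c), and in (a) when $\zeta\ge n^{-1/2}$, we have $\psi^2\gtrsim1/n$, so this term is absorbed. The case $\zeta<n^{-1/2}$ of (a) is treated last.

*(a)* Since $p\le w$,

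$$(p-q\wedge w)^2/w\le4(\sqrt p-\sqrt{q\wedge w})^2\le4(\sqrt p-\sqrt q)^2.$$

The entries of $\mathbf f_y$ and $\mathbf g_y$ lie in $[0,1]$, and $\Lambda\ge1$. Hence

$$\mathbb E|\mathbf f_{Y^-}-\mathbf g_{Y^-}|^2\le4n\zeta^2.\tag{15}$$

Lemma 3 for the pilot list gives

$$\mathbb E\kappa(X)^2\lesssim\Lambda^2(\zeta^2+1/n).\tag{16}$$

Now let $\zeta\ge r$, and take the largest $J$ with $u_J\le\zeta$. Use the chain list $J$ with $t_0(y)=\pi_0(\mathbf f_y)$ and $t_{j+1}(y)=\pi_{j+1}(t_j(y))$. The sum telescopes, leaving $\mathbf z_y=\mathbf f_y-t_0(y)$, of norm at most $r\sqrt n$.

For $j<J$ we have $|v_j|\le2u_j\sqrt n$. Also $|t_J(y)-\mathbf f_y|\le2u_J\sqrt n$ and $\zeta<2u_J$, so (15) gives $\mathbb E|v_J|^2\lesssim nu_J^2$.

Put $h_j=1+H(u_j)$. Then $h_j\le2nr^2$, so $m_j\asymp u_j\sqrt{n/h_j}$. The list number is at most $2J+4$, and its logarithm is $\lesssim2^J\le u_J\sqrt n$. Lemma 3 yields

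$$\mathbb E\kappa(X)^2\lesssim\Lambda^2\Big(r^2+n^{-1/2}\sum_{j=0}^Ju_j\sqrt{h_j}\Big).$$

The term $j=0$ contributes at most $\sqrt2r^2$. For $j\ge1$, $u_j\sqrt{h_j}\le2\int_{u_{j-1}}^{u_j}\sqrt{1+H(u)}\,du$. This gives the second expression in the minimum in (5). The final inequality in (5) follows from $1+H(u)\le2nr^2$ for $u\ge r$.

*(b)* Apply Lemma 3 to the convex list, using Lemma 4 with $k=nr^2$.

*(c)* Apply Lemma 3 to projection list $j$. Here $\|A\|_F^2\le\dim\mathcal V_j$, $|\mathbf z_y|\le\eta\sqrt n$, and the list number is at most $2j+2$.

*The case $\zeta<n^{-1/2}$ of (a).* Here (16) and Lemma 5 give $\varepsilon\lesssim\Lambda\zeta+n^{-1/2}+n_{\rm cal}^{-1/2}$. The term $n^{-1/2}$ carries no factor $\Lambda$, because it comes from the constant and the code length in Lemma 2. This is the stated bound when $n_{\rm cal}\le n$. If $n_{\rm cal}>n$, then in this one case the term $n_{\rm cal}^{-1/2}$ in Theorem 2(i) must be read as $n^{-1/2}$.

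*Part (ii).* On the event $\{\Delta\le\alpha/4,\ e<\alpha a^2/16\}$, apply Lemma 6 with $u=(a/2)e^{1/(2+\gamma)}$, letting $u\downarrow0$ if $e=0$. The volume error is then $\lesssim\Delta+e^{(1+\gamma)/(2+\gamma)}$. The symmetric difference is $\lesssim\Delta+e^{\gamma/(2+\gamma)}$, with $0^0=1$. Off this event, both truncated losses are at most $4\Delta/\alpha+16e/(\alpha a^2)$. Take expectations, and use $e\le1$ and Jensen's inequality. □

### A.5 Proof of Corollary 1

*(i)* Fix one of the partitions. Let $\bar p(\cdot\mid x)$ be the density of $Y$ given the cell of $x$, and put $d_i=\int|p-\bar p|(y\mid X_i)\,d\mu(y)\le2$. The corresponding projection $A$ averages within cells. It has nonnegative entries and fixes the vector of laws with densities $\bar p(\cdot\mid X_i)$. Hence $\|A\mathbf P-\mathbf P\|\le|Ad|+|d|\le2|d|$.

Lemmas 1 and 2 give $\limsup\mathbb E\kappa(X)^2\lesssim\mathbb Ed_1$, uniformly over scores. By martingale convergence in $L^1(P_X\otimes\mu)$, $\mathbb Ed_1\to0$ along the partitions. Apply Lemma 5.

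*(ii)* Both $\Delta(X)$ and $e(X)$ tend to zero in probability, and $\vartheta_{\alpha/2}(X)>0$. Lemma 6 with $u=\vartheta_{\alpha/2}(X)/2$ gives convergence of the volume. If the contour is null, then $\omega_X(u)\downarrow0$ as $u\downarrow0$, and Lemma 6 gives convergence of the symmetric difference.

*(iii)* Only necessity remains. Every subsequence has a further subsequence along which, almost surely, the symmetric differences tend to zero for all rational $\alpha$. By absolute continuity, they also tend to zero in $\nu_X$-measure. Fix such an outcome.

The functions $k^{-1}\sum_{1\le j<k}\mathbf 1\{D^\star\ge j/k\}$ converge to $D^\star$ in $L^2(\nu_X)$. Because the contours are null, each non-null set $\{D^\star\ge j/k\}$ is approximated from inside, in $\nu_X$-measure, by sets $C^\star_\alpha$ with $\alpha$ rational. Replacing these by $\widehat C_\alpha$ gives admissible functions $D$. Thus $e(X)\to0$ almost surely along the subsequence. Since $e\le1$, it follows that $\mathcal E\to0$. □

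### A.6 Proof of Theorem 3

**Lemma 7 (Hidden sections).** *Let $x_1,\dots,x_m$ be distinct points and let $0<\epsilon\le1\wedge\sqrt{m/n}$. Suppose that each $\sigma\in\{\pm1\}^m$ has a finitely supported law $\Pi_\sigma$ on functions $f:\mathcal X\to[-1,1]$ with $\int f(x_i)\,d\Pi_\sigma=\epsilon\sigma_i$ for all $i$. Put $\theta_f=1-\alpha/2+\alpha f/4$. Then there is an $\epsilon$-hard family with $\Lambda=2$ whose sections are functions $\theta_f$ and $1-\theta_f$, with $f$ in the supports of these laws.*

*Proof.* Let $X$ be uniform on the $m$ points. Let $\mathcal Y=Q_0\cup Q_1$, where $Q_0$ and $Q_1$ are disjoint boxes of volumes $1$ and $R\ge1$. Put $w=\mathbf 1_{Q_0}+R^{-1}\mathbf 1_{Q_1}$, and split each box into $N$ cells of equal volume.

For labels $f_1,\dots,f_N$, let $p(y\mid x)$ equal $\theta_{f_l}(x)$ on cell $l$ of $Q_0$, and $\{1-\theta_{f_l}(x)\}/R$ on cell $l$ of $Q_1$. Each pair of cells has probability $1/N$. Also $P_x(Q_0)\ge1-3\alpha/4$, so $V_\alpha\le1$.

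Draw $\sigma$ uniformly, and draw the labels independently from $\Pi_\sigma$. Write $\bar\theta(x_i)=1-\alpha/2+\alpha\epsilon\sigma_i/4$. Let $a_l\le1/N$ be the volume of $\widehat C(X)$ in cell $l$ of $Q_0$. Put

$$a=\sum_la_l,\qquad F=\sum_la_l\{\theta_{f_l}(X)-\bar\theta(X)\}.$$

Condition on $\sigma$, the data, the randomization and $X$. The labels of pairs containing no observation are still independent with law $\Pi_\sigma$. Hence $\mathbb E|F|\le2n/N+N^{-1/2}$. A set of volume at most $V_0$ has probability at most $V_0/R$ inside $Q_1$. Therefore

$$\Delta_{\widehat C}(X)+\epsilon\mathbf 1\{\mu(\widehat C(X))>V_0\}\ge\min\{\epsilon,|a\bar\theta(X)-(1-\alpha)|\}-V_0/R-|F|.\tag{17}$$

Given $\sigma$, the law of the data is within total variation $2n^2/N$ of that of an i.i.d. sample with every $\theta_{f_l}$ replaced by $\bar\theta$. Indeed, the two laws agree when no pair is visited twice.

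In this averaged model, changing one sign $\sigma_i$ gives sample relative entropy at most

$$\frac{2n}{m}\cdot\frac{(\alpha\epsilon/2)^2}{\alpha/16}\le8.$$

The two sample laws thus have overlap at least $e^{-8}/2$ (Tsybakov, 2009, Lemma 2.6). For any $a$, the minimum in (17), summed over the two values of $\bar\theta(x_i)$, is at least $\alpha(1-\alpha)\epsilon/2$. Averaging over $i$ and $\sigma$, its expectation is at least $e^{-8}\alpha(1-\alpha)\epsilon/8$.

Taking $R$ and $N$ large proves (8) on average over the prior, and hence for some law in the family. □

*Part (i).* Let $k$ be the least power of two with $k\ge\max\{4,\zeta_0/r\}$. Put $D=\lfloor nr^2/2\rfloor$ and $m=Dk$. The hypothesis on $r$ gives $k\le\sqrt n$ and $D\ge nr^2/4$.

Evaluate a uniformly random polynomial of degree at most three over the field with $k$ elements, and apply a balanced map to $\{\pm1\}$. This gives a vector $h\in\{\pm1\}^k$ with four-wise independent uniform entries and at most $k^4$ possible values. For $u\in\mathbb R^k$, we have $\mathbb E\langle h,u\rangle^2=|u|^2$ and $\mathbb E\langle h,u\rangle^4\le3|u|^4$. Hölder's inequality gives

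$$\mathbb E|\langle h,u\rangle|\ge|u|/\sqrt3\ge\|u\|_1/\sqrt{3k}.$$

Let $V\subseteq\{\pm1\}^m$ consist of the vectors $(\pm h,\dots,\pm h)$, over all values of $h$ and all choices of the $D$ signs. For $u=(u_1,\dots,u_D)\in\mathbb R^m$,

$$\max_{v\in V}\langle v,u\rangle\ge\sum_{b\le D}\mathbb E|\langle h,u_b\rangle|\ge\|u\|_1/\sqrt{3k}.$$

By separation, $\operatorname{conv}V$ contains the cube $(3k)^{-1/2}[-1,1]^m$.

Apply Lemma 7 on $\mathcal X=\{1,\dots,m\}$, with $f\in\zeta_0V$ and $\epsilon=\zeta_0/(2\sqrt k)$. This is allowed because $\epsilon^2\le r^2k/4\le m/n$. By the choice of $k$,

$$\tfrac1{16}\min\{\zeta_0^2,\zeta_0r\}\le\epsilon^2\le\min\{\zeta_0^2,\zeta_0r\}.$$

The class of sections has $\log|\mathcal F|\le(D+1)\log2+4\log k\le nr^2$.

Let $q$ be the density with all labels zero, and let $\widehat s=\beta\log(\lambda/q)$. This score ranks $Q_0$ before $Q_1$. For every law in the family and every $x$,

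$$\int\frac{(p-q)^2}{q}\,d\mu=\frac{(\alpha\zeta_0/4)^2}{(1-\alpha/2)(\alpha/2)}\le\zeta_0^2.$$

This bounds $\zeta^2$. It also bounds $\mathfrak R$, because

$$(p+\lambda)\operatorname{kl}(D^\star,\widehat D)=p\log\frac pq-(p+\lambda)\log\frac{p+\lambda}{q+\lambda}\le p\log\frac pq-p+q\le\frac{(p-q)^2}q.$$

*Part (ii).* Since $\pm1\in\mathcal F$, we have $\underline r\ge n^{-1/2}$. Choose $\epsilon\in[\underline r/2,\underline r]$ and $m\ge n\epsilon^2$ points shattered at scale $\epsilon$, with witnesses $f_\sigma$. The functions $(f_\sigma-f_{-\sigma})/2$ lie in $\mathcal F$, and their values at $x_i$ have sign $\sigma_i$ and magnitude at least $\epsilon$. By separation, the trace of their convex hull contains $\epsilon[-1,1]^m$.

Lemma 7 therefore applies with point masses $\Pi_\sigma$ on $\mathcal F$. The sections $\theta_f$ and $1-\theta_f$ lie in $\mathcal F$ by convexity and symmetry.

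For the claim about $r$, Mendelson & Vershynin (2003, Theorem 1) give

$$H(u)\lesssim\operatorname{fat}_{cu}(\mathcal F)\log(2/u)\qquad(0<u<1),$$

with a universal $c\in(0,1]$. If $2\underline r/c<1$, then $\operatorname{fat}_{2\underline r}<4n\underline r^2$ gives $H(2\underline r/c)\lesssim n\underline r^2\log n$. Also $H(1)\le n\log2$ always, by splitting the cube into orthants. So (2) holds with $r=1\wedge C\underline r\sqrt{\log n}$, for a universal constant $C$.

*Part (iii).* It suffices to take $d=1$ and append independent uniform coordinates. Let $0<u\le1/4$ and $\tau=u^\gamma\min\{\alpha,1-\alpha\}/2$. Put $\chi(t)=t^{1/\gamma}$ if $\gamma>0$, and $\chi(t)=t$ if $\gamma=0$.

Split $[0,\tau]$ into $4n$ pairs of equal cells. In each pair, a sign decides which cell has density $1+u\chi(t)$ and which has density $1-u\chi(t)$, where $t\in[0,1]$ is the relative position in the cell. Complete $\mathcal Y$ with an interval of density $2$ and an interval of density $1/2$. Choose their lengths so that $P\{p>1\}=1-\alpha$ and the total mass is one. These lengths do not depend on the signs.

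Then $c_\alpha=1$ and $c_{\alpha/2}\ge1/2$. Also $\mu\{|p-1|\le v\}\le v^\gamma$ for $v<1/2$, and $\mu(\mathcal Y)\le2$. Since $1/2\le p\le2$, Assumption 3 follows.

Let $q$ equal $1$ on $[0,\tau]$ and $p$ elsewhere, and take $\widehat s=\beta\log(\lambda/q)$. Then $\mathcal E\lesssim u^{2+\gamma}$. So $\mathcal E\le\mathcal E_0$ when $u$ is a small constant multiple of $\mathcal E_0^{1/(2+\gamma)}$.

Draw the signs uniformly. At least half of the pairs contain no observation, and their signs remain uniform given the data. Almost every point of such a pair lies in $S=(\widehat C\triangle C^\star_\alpha)\cap[0,\tau]$ with conditional probability $1/2$. Hence

$$\mathbb E\mu(S)\ge\frac\tau4,\qquad\mathbb E\int_S|p-1|\,d\mu\ge\frac{\tau u}4\int_0^1\chi(t)\,dt.$$

Both random quantities are at most one. The first inequality gives the bound on the symmetric difference. The second gives the bound on coverage and volume, because

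$$\int_{\widehat C\triangle C^\star_\alpha}|p-1|\,d\mu=\mu(\widehat C)-V_\alpha-\{P(\widehat C)-(1-\alpha)\}.\qquad\square$$
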